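# Why Average? Reproducing Finite-Time Training of Smooth Mean-Field Networks in Linear Time Through Signed Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial network updates aim to make federated learning cheaper and to avoid the mismatch between layers that arises when local models are merged. We determine how cheap training can be while still reproducing the centralized model. We consider residual networks of any depth with $P$ smooth bounded units, each with its own weights and scaled by $1/P$, under a smooth Lipschitz loss. The target is the predictor reached by centralized gradient flow at a fixed time $\tau$. We assume neither convexity nor similarity between clients.

We train many small subnetworks independently and merge their layers with positive and negative multipliers. With probability $0.9$, the resulting single network is within $L^2$ distance $\varepsilon$ of the target. The expected total cost is $O(\varepsilon^{-2})$ unit evaluations, whatever the depth and width. This is constant work per sample, and it is optimal.

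We also determine the worst-case cost of the usual approaches for black-box units. At $P=\varepsilon^{-2}$, passing every sample through the whole model costs $\Theta(\varepsilon^{-4})$. The best cost with nonnegative multipliers, which covers all forms of parameter averaging, is $\Theta(\varepsilon^{-3})$, and FedPart with subsampled passes attains it. The constants depend on the smoothness and grow exponentially in $\tau$, which we show is unavoidable.

## 1 Introduction

In federated learning, clients train local copies of a model and a server averages them (McMahan et al., 2017). Even with i.i.d. data, the result is often worse than a centrally trained model. Wang et al. (2024) attribute this gap to *layer mismatch*: layers that work together in each local model stop doing so after aggregation. Their method, FedPart, trains one layer per round and cycles from shallow to deep.

Their analysis leaves two questions open. The first concerns computation. Every sample still passes through the network, so a partial step costs about two thirds of a full one. The second concerns accuracy. Their rate $O(1/\sqrt{MNT})$, for $M$ groups, $N$ clients and $T$ steps, bounds only the masked part of the gradient. As they note, it does not measure the quality of the final model. We combine the two questions: *how little work suffices to build, from partially trained pieces, the predictor that centralized training would have produced?*

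We answer this for smooth networks in the mean-field scaling, over a finite training horizon. In this regime every unit can move a constant distance and learn features. SGD with $n$ units and $m$ samples has error of order $n^{-1/2}+m^{-1/2}$ and cost $nm$, so accuracy $\varepsilon$ costs $\varepsilon^{-4}$. We show that a cost of order $n+m$ is enough.

Our method, *signed merging*, rests on two principles. The first is **subtracting the bias**. A small subnetwork trained on few samples is cheap but systematically wrong. Following multi-index Monte Carlo, we occasionally train a larger subnetwork alongside its halves and keep the differences. The second is **merging layers as functions**. Every trained unit is placed in its original layer of one global network, with a signed multiplier. Most of these units have never been trained together. They cooperate because each merged layer is a nearly unbiased estimate of the centrally trained layer.

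Under Assumptions 1 and 2 below, and for fixed $\tau$, our contributions are as follows:

- We prove that signed merging reproduces centralized training with $O(\varepsilon^{-2})$ expected unit evaluations. For i.i.d. clients with enough local samples, one round of communication suffices (Theorem 1).
- We prove that FedPart with subsampled passes has a $1/\sqrt{MNT}$ noise term in its distance to the centralized predictor. Its computation and communication are of the same order as those of FedAvg, whose noise term is $1/\sqrt{NT}$ (Theorem 2).
- We give matching worst-case upper and lower bounds for four classes of methods. They show that negative multipliers are necessary for linear cost when $P\gg1/\varepsilon$ (Theorem 3).

## 2 Related Work

The closest work falls into three groups.

**Partial and subnetwork training.** Besides FedPart, frozen layers are analyzed by Chen et al. (2025) and Gruntkowska et al. (2025). Independent subnet training distributes random subnetworks and reassembles them periodically (Yuan et al., 2019; Dun et al., 2022). Stochastic depth skips random layers (Huang et al., 2016). Álvarez-López and Hernández (2025) bound the error of dropout in neural ODEs by viewing it as a random batch method (Jin et al., 2020). The cancellation of independent noise in our Theorem 2 is analogous to the one in random batch methods.

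**Mean-field approximation.** Mei et al. (2019) bound the distance between SGD and its mean-field limit for two-layer networks, with constants exponential in the horizon. For deep residual networks, see Chizat (2025), Chaintron et al. (2026) and Gibson and Reisinger (2026). These works study the error of ordinary training as the model grows. We ask for the cheapest algorithm that reaches a given error.

**Multilevel Monte Carlo.** The telescoping construction is due to Giles (2008), and we randomize it as in Rhee and Glynn (2015) and Blanchet and Glynn (2015). Haji-Ali and Tempone (2018) telescope in both particle number and time step for McKean–Vlasov equations, under assumed convergence rates. Our design follows theirs. Szpruch and Tse (2021) prove rates for halving the particles, and Hutzenthaler et al. (2022) give multilevel Picard approximations. In convex learning, Zhang et al. (2013) correct one-shot averaging by subtraction, and Asi et al. (2021) debias SGD runs of random length.

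These methods estimate quantities such as an expectation or a minimizer. We need the mixed variance bound for the forward and backward dynamics of a deep network. We must also show that the signed estimator is itself a stable network.

## 3 Method

We first define partial networks and the centralized target. We then describe the merging rule and analyze its error and cost.

### 3.1 Partial Networks

An architecture has $M$ layers and $P$ *units*, such as neurons, attention heads or whole blocks. Unit $u$ lies in layer $l(u)$, computes $g_u(h,w)\in\mathbb R^d$, and has an arbitrary initial weight vector $w_u^0$.

A *network* is a finite list of triples $(a_q,u_q,w_q)$ with real multipliers $a_q$. Units may repeat. On input $x$ it computes

$$h_0=x,\qquad h_l=h_{l-1}+\sum_{q:\,l(u_q)=l}a_q\,g_{u_q}(h_{l-1},w_q),\tag{1}$$

and outputs $h_M$. The *full network* $f_w$ contains every unit once, with multiplier $1/P$.

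For a sample $z=(x,y)$ and loss $\mathcal L(h_M,y)$, backpropagation computes $p_M=\nabla\mathcal L(h_M,y)$ and

$$p_{l-1}=p_l+\sum_{q:\,l(u_q)=l}a_q\,\partial_hg_{u_q}(h_{l-1},w_q)^\top p_l.\tag{2}$$

An SGD step of size $\gamma$ replaces each $w_q$ by $w_q-\gamma G_q$, where

$$G_q=\partial_wg_{u_q}(h_{l(u_q)-1},w_q)^\top p_{l(u_q)}.$$

This is the gradient in $w_q$ divided by $a_q$, and it remains defined when $a_q=0$.

The clients have arbitrary distributions $\mathbf D_1,\dots,\mathbf D_N$ with average $\mathbf D$. Let $F(w)=\mathbb E_{\mathbf D}\mathcal L(f_w(x),y)$. Centralized training and its predictor are

$$\dot w=-P\,\nabla F(w),\qquad w(0)=w^0,\qquad f^*=f_{w(\tau)},$$

where $\tau\ge1$. We measure error by $\|f-f^*\|=(\mathbb E_x|f(x)-f^*(x)|^2)^{1/2}$. We measure cost by the number of *unit evaluations*, each of which computes one $g_u$ or its derivatives at one point.

### 3.2 Signed Merging

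Fix a number of tasks $R$ and an even base size $k$. On the index set

$$\mathcal I=\{(i,j)\in\mathbb Z_{\ge0}^2:\ 2^{i+j}\le R^{2/3},\ 2^j\le R^{1/2}\},$$

define probabilities $\pi_{ij}\propto2^{-5(i+j)/4}$. The normalizing sum is at most $3$. Each task proceeds independently as follows.

**Selecting a subnetwork.** Draw $(i,j)\sim\pi$, and set $n=k2^i$ and $m=k2^j$. Draw $n$ units uniformly with replacement and $m$ independent samples from $\mathbf D$.

**Halving.** Pair consecutive units and consecutive samples. For $\sigma\in[-1,1]^{n/2}$ and $\sigma'\in[-1,1]^{m/2}$, define

$$(a_{2q-1},a_{2q})(\sigma)=\frac{(1+\sigma_q,\ 1-\sigma_q)}{n},\qquad (\gamma_{2t-1},\gamma_{2t})(\sigma')=\frac{\tau\,(1+\sigma'_t,\ 1-\sigma'_t)}{m}.$$

Draw $\sigma$ and $\sigma'$ as uniform sign vectors. Then $a(0)$ uses all $n$ units, while $a(\sigma)$ and $a(-\sigma)$ use complementary halves. The same holds for $\gamma$ and the samples.

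**Training.** For $e,e'\in\{0,1,-1\}$, start from the initial weights and make one SGD pass over the samples, with multipliers $a(e\sigma)$ and step sizes $\gamma(e'\sigma')$. Use only $e=0$ if $i=0$, and only $e'=0$ if $j=0$. Call the final weights $W_q^{e,e'}$.

**Merging.** Let $\omega_0=1$ and $\omega_{\pm1}=-\frac12$. For every run and every $q$, add to the global network the triple

$$\left(\frac{\omega_e\,\omega_{e'}\,a_q(e\sigma)}{R\,\pi_{ij}},\ u_q,\ W_q^{e,e'}\right).\tag{3}$$

The result $\hat f$ is one network of the form (1), with the original depth and hidden dimension.

### 3.3 Convergence Analysis

We use two assumptions with a constant $L\ge1$. Derivatives are measured in operator norm.

**Assumption 1:** Each $g_u$ is $C^5$, and its derivatives of orders $0,\dots,5$ in $(h,w)$ are bounded by $L$.

**Assumption 2:** Each $\mathcal L(\cdot,y)$ is $C^5$, and its derivatives of orders $1,\dots,5$ are bounded by $L$.

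Appendix E gives examples. Throughout, $c$ denotes a constant depending only on $L$, and $S$ denotes a quantity of the form $e^{c\tau}$. Both may change from line to line.

**Theorem 1:** *Under Assumptions 1 and 2, there is a base size $k\le S$, depending only on $L$ and $\tau$, such that for every $R\ge1$,*

$$\Pr\Big[\|\hat f-f^*\|\le S/\sqrt R\Big]\ge0.9.$$

*The expected numbers of unit evaluations, of samples, and of units in $\hat f$ are each at most $SR$.*

The proof is in Appendix B. For a given $L$, none of these bounds depends on $M$, $P$, $N$ or $d$.

The number of units per layer in $\hat f$ generally differs from that of the full network. If the original architecture must be returned, we use the schedule of Wang et al. (2024):

1. Split the units into $Q$ groups of equal size, for example the layers when these have equal width.
2. Visit the groups in a fixed order for $C$ cycles.
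3. At each visit, every client takes $K$ local steps on that group, each on an independent sample, and the server averages the group's weights.

The step size is $\tau/T$, where $T=CK$.

We change only how the gradient is computed. A *subsampled pass* draws $i\ge0$ with probability $\pi_i\propto2^{-3i/2}$, then $2^{i+1}$ uniform units and signs $\sigma$. It appends the trainable units with multiplier zero. Using the client's current weights, it returns for each trainable $u$

$$\hat G_u=\pi_i^{-1}\sum_e\omega_e\,G_u\big(a(e\sigma)\big),\tag{4}$$

again with only $e=0$ when $i=0$.

**Theorem 2:** *Under Assumptions 1 and 2, FedPart with subsampled passes returns weights $\hat w$ with*

$$\mathbb E\|f_{\hat w}-f^*\|\le S\left(\frac1C+\frac1{\sqrt{QNT}}\right),$$

*using $O(PNT)$ expected unit evaluations. The error bound also holds with exact sample gradients.*

The proof is in Appendix C. Taking $Q=1$ with exact gradients gives FedAvg. The gain of $\sqrt Q$ arises because different groups see independent samples, so their errors cancel in the output.

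### 3.4 Analysis for Communication and Computational Cost

**Communication Cost.** In signed merging, each sample is supplied by a uniformly chosen client, which performs the corresponding step. All tasks run in parallel within $k\sqrt R$ rounds, and at most $SR$ unit weight vectors are transmitted in expectation. If the clients are i.i.d., one client with $k\sqrt R$ fresh samples can carry out any task alone. One round then suffices, with each client uploading its trained subnetworks once.

In Theorem 2, each client uploads $C$ models' worth of weights, as in $C$ rounds of FedAvg.

**Computational Cost.** A task uses $O(nm)$ evaluations. Its expected cost is therefore

$$O\Big(k^2\sum_{i,j}2^{-(i+j)/4}\Big)=O(k^2).$$

This also bounds its expected numbers of samples and returned units. Accuracy $\varepsilon$ thus costs $e^{O(\tau)}\varepsilon^{-2}$.

A subsampled pass costs $O(P/Q)$ in expectation, and Theorem 2 uses $QNT$ of them. It processes $Q$ times as many samples as FedAvg at the same order of cost.

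## 4 Optimality

For the lower bounds, an algorithm may know the loss, the data distribution and the initial weights. It learns about the units only through evaluations, which it may choose adaptively. It *succeeds* if, on every instance, it returns a network within $\varepsilon$ of $f^*$ with probability at least $0.9$.

A *full-pass method* fixes a list of units in advance and returns a network on that list. It evaluates units only while propagating inputs or their gradients, and it propagates every input it uses through the whole list at least once. FedAvg and the original FedPart are examples, as is SGD on any fixed subnetwork.

**Theorem 3:** *Fix $L,\tau\ge1$. Let $\varepsilon$ be below an absolute constant, and put $P_\varepsilon=\min\{P,\varepsilon^{-2}\}$. For every $P$ and every assignment of units to layers, the optimal worst-case expected cost of success under Assumptions 1 and 2 is as follows.*

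| Class of methods | Optimal cost | At $P=\varepsilon^{-2}$ |
|---|---|---|
| Full-pass methods | $\Theta(P_\varepsilon/\varepsilon^{2})$ | $\varepsilon^{-4}$ |
| Returning weights for the full network | $\Theta(\varepsilon^{-2}+P/\varepsilon)$ | $\varepsilon^{-3}$ |
| Returning nonnegative multipliers | $\Theta(\varepsilon^{-2}+P_\varepsilon/\varepsilon)$ | $\varepsilon^{-3}$ |
| Unrestricted | $\Theta(\varepsilon^{-2})$ | $\varepsilon^{-2}$ |

*The constants depend only on $L$ and $\tau$. Moreover, every successful algorithm has cost $\Omega(e^{c_0\tau}\varepsilon^{-2})$, where $c_0>0$ and the implied constant are absolute.*

The proof is in Appendix D. The middle rows express a limit of averaging. Noise in a unit's weights can shift the output by a second-order amount of fixed sign, and nonnegative multipliers cannot cancel this shift.

The proof also shows that an accurate network can require $\Omega(P_\varepsilon)$ units. So when $P\ge\varepsilon^{-2}$, the entire training cost is within a constant factor of the worst-case cost of *evaluating an accurate network on one input*.

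## 5 Conclusion and Limitation

For smooth mean-field networks and a fixed horizon, layers trained in independent small runs can be merged into a network that reproduces centralized training at constant cost per sample. Among methods that keep the original architecture, FedPart with subsampled passes and single-unit groups is optimal.

Our results do not cover exact ReLU units or general $1/\sqrt P$ scalings. They guarantee agreement with gradient flow, whether or not the flow finds a good minimum. The lower bounds are worst-case over black-box units, and particular architectures may be easier. The constants can be large, and we report no experiments.

## Appendix A: Two Lemmas

The first lemma says that training depends smoothly on the multipliers and step sizes, however many there are.

**Lemma 1.** *Fix a list of units and a sequence of samples. Measure $a$ and $\gamma$ in the $\ell_1$ norm, and weights in the norm $\max_q|w_q|$. Suppose $\sum|a_q|\le1$ and $\sum|\gamma_t|\le\tau$.*

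*(a) We have $|G_q|\le c$. The derivatives of orders $1$ to $4$ of $h_l$, $p_l$ and $G_q$ in $(a,w)$ are bounded by $c$.*

*(b) The final SGD weights $W(a,\gamma)$ have derivatives of orders $1$ to $4$ bounded by $S$. The same holds if every step uses the population gradient.*

*Proof.* Consider a general recursion

$$x_t=x_{t-1}+\sum_{q\in I_t}\theta_q\,V_q(x_{t-1},\theta).$$

Here the sets $I_t$ are disjoint, and the $\theta_q$ are coordinates of a parameter $\theta$ whose norm dominates $\sum|\theta_q|$. Suppose that at the point considered:

- $\sum|\theta_q|\le A$, with $A\ge1$;
- the derivatives of $x_0(\theta)$ of orders $1$ to $4$ are bounded by $c$;
- the derivatives of each $V_q$ of orders $0$ to $4$ are bounded by $c$ at the visited points.

We show by induction on $r\le4$ that $\|D^rx_t\|\le e^{cA}$. Let $b\ge1$ bound the derivatives of orders $1,\dots,r-1$, and differentiate in unit directions $\theta^1,\dots,\theta^r$. The product and chain rules give

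$$|D^rx_t|\le\Big(1+c\sum_{q\in I_t}|\theta_q|\Big)|D^rx_{t-1}|+c\,b^r\sum_{q\in I_t}\Big(|\theta_q|+\sum_{s=1}^r|\theta^s_q|\Big).$$

Hence $|D^rx_t|\le e^{cA}\big(c+cb^r(A+r)\big)$, which closes the induction.

Apply this to (1) with $\theta=(a,w)$ and $A=1$. Then apply it to (2), noting that $|p_l|\le Le^L$. The formula for $G_q$ now gives (a). For (b), apply it to the SGD recursion with $\theta=(a,\gamma)$, coefficients $\gamma_t$, fields $V_t=-G$ and $A=\tau$. The bounds on $G$ are preserved by averaging over samples. ∎

**Lemma 2.** *Let $\varphi$ be a $C^2$ map from $[-1,1]^r$ to a Hilbert space. Suppose $|\partial_s\varphi|\le\beta_1$ and $|\partial_s\partial_t\varphi|\le\beta_2$ for all $s,t$. For uniform signs $\sigma$,*

$$\Big\|\varphi(0)-\frac{\varphi(\sigma)+\varphi(-\sigma)}2\Big\|_{L^2}\le r\beta_2,\tag{5}$$

$$\|\varphi(\sigma)-\varphi(0)\|_{L^2}\le\sqrt r\,\beta_1+r\beta_2/2.\tag{6}$$

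*Proof.* Replace the zero coordinates by random signs one at a time. Taylor's formula gives $|\mathbb E\varphi(\sigma)-\varphi(0)|\le r\beta_2/2$.

On the sign vectors, expand $\varphi(\sigma)=\sum_J\hat\varphi_J\prod_{s\in J}\sigma_s$. Discrete derivatives are averages of continuous ones. Parseval's identity therefore gives

$$\sum_{J\ni s}|\hat\varphi_J|^2\le\beta_1^2,\qquad\sum_{J\supseteq\{s,t\}}|\hat\varphi_J|^2\le\beta_2^2\quad(s\ne t).$$

The first bound shows that the variance is at most $r\beta_1^2$, which proves (6). The even part of $\varphi$ has no terms with $|J|=1$, so its variance is at most $\binom r2\beta_2^2$. Adding the squared bias proves (5). ∎

## Appendix B: Proof for the Convergence Rate of Signed Merging

The cost was bounded in Section 3.4, so it remains to bound the error. The quantities $S$ below do not depend on $k$ or $R$.

**Step 1: linear statistics.** Let $\chi_1,\dots,\chi_P$ be deterministic $\mathbb R^d$-valued functions of a weight, with derivatives of orders $0$ to $4$ bounded by $L$. For a task of type $(i,j)$, define

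$$\Psi(a,\gamma)=\sum_qa_q\,\chi_{u_q}\big(W_q(a,\gamma)\big),\qquad\Delta_{ij}=\sum_{e,e'}\omega_e\omega_{e'}\,\Psi\big(a(e\sigma),\gamma(e'\sigma')\big).$$

The corresponding centralized value is $\psi^*=P^{-1}\sum_u\chi_u(w_u(\tau))$.

Condition on the units and samples, and put $\varphi(\sigma,\sigma')=\Psi(a(\sigma),\gamma(\sigma'))$. On the whole cube, $\sum a_q=1$ and $\sum\gamma_t=\tau$. A derivative in $\sigma_q$ is a derivative of $\Psi$ in a direction of norm $2/n$. For $\sigma'_t$ the norm is $2\tau/m$. By Lemma 1, two derivatives of each kind give a quantity at most $S/(n^2m^2)$.

Let $i,j\ge1$. Applying (5) in $\sigma'$ to any second $\sigma$-derivative of $\varphi$ gives the bound $S/(n^2m)$. Now apply (5) in $\sigma$, in the Hilbert space of square-integrable functions of $\sigma'$. This gives $\|\Delta_{ij}\|_{L^2}\le S/(nm)$. If exactly one index is zero, a single application suffices, and $|\Delta_{00}|\le L$. In all cases,

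$$\|\Delta_{ij}\|_{L^2}\le S\,2^{-i-j}.\tag{7}$$

Let $\psi_{ij}=\mathbb E\Psi(a(0),\gamma(0))$, with $\psi_{ij}=0$ if an index is negative. A halved run has the law of an unhalved run of the next smaller size. Therefore

$$\mathbb E\Delta_{ij}=\psi_{ij}-\psi_{i-1,j}-\psi_{i,j-1}+\psi_{i-1,j-1}.$$

By (7), the sum over all $i,j\ge0$ converges absolutely. It telescopes to $\lim_j\lim_i\psi_{ij}$.

Copies of a unit within one run follow the same trajectory. A run is therefore equivalent to training the $P$ original units with their empirical frequencies as multipliers. As $i\to\infty$, these frequencies tend to $1/P$. As $j\to\infty$, SGD on the full network tends to gradient flow in $L^2$. This standard fact is also the case $Q=N=K=1$ of (13) below. By bounded convergence, the sum equals $\psi^*$.

By (7), the indices outside $\mathcal I$ contribute at most

$$S\sum_{2^j>\sqrt R}2^{-j}+S\sum_{2^s>R^{2/3}}(s+1)2^{-s}\le S/\sqrt R.$$

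Also $\sum_{\mathcal I}4^{-i-j}/\pi_{ij}\le3\sum2^{-3(i+j)/4}=O(1)$. Hence $Z=\Delta_{ij}/\pi_{ij}-\psi^*$, with $(i,j)\sim\pi$, satisfies

$$|\mathbb EZ|\le S/\sqrt R,\qquad\mathbb E|Z|^2\le S.\tag{8}$$

**Step 2: stability of the merged layers.** Write layer $l$ of $\hat f$ as

$$h\mapsto h+\frac1R\sum_{r=1}^RA_l^r(h),$$

where $A_l^r$ collects the units of task $r$. Let $\kappa_l^r$ be the larger of the supremum norm and the Lipschitz constant of $A_l^r$, and let $\kappa^r=\sum_l\kappa_l^r$. For type $(0,0)$ we have $\kappa^r\le L/\pi_{00}\le3L$.

For the other types we use cancellation among copies of a unit. Position $q$ contributes

$$\pi_{ij}^{-1}\sum_{e,e'}\omega_e\omega_{e'}\,a_q(e\sigma)\,g_{u_q}(h,W_q^{e,e'}).$$

- If $i\ge\max(j,1)$, then $\sum_e\omega_ea_q(e\sigma)=0$. We may subtract $g_{u_q}(h,W_q^{0,e'})$ inside the sum. By (6) and Lemma 1, $\|W_q^{e,e'}-W_q^{0,e'}\|_{L^2}\le S/\sqrt n$.
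- If $j>i$, then $\sum_{e'}\omega_{e'}=0$. We may subtract $g_{u_q}(h,W_q^{e,0})$ instead, and $\|W_q^{e,e'}-W_q^{e,0}\|_{L^2}\le S/\sqrt m$.

Both $g_u$ and $\partial_hg_u$ are $L$-Lipschitz in $w$, and $a_q\le2/n$. Summing over $q$ gives, conditionally on any type $(i,j)\ne(0,0)$,

$$\|\kappa^r\|_{L^2}\le\frac{S\,2^{-\max(i,j)/2}}{\sqrt k\,\pi_{ij}}.\tag{9}$$

These types contribute at most $S/\sqrt k$ to $\mathbb E\kappa^r$. Choose $k=e^{O(\tau)}$ so that this is at most $1/20$. Write bars for averages over tasks. By Markov's inequality,

$$\mathbb E\kappa^r\le3L+1,\qquad\Pr[\bar\kappa>3L+1]\le0.05.\tag{10}$$

Since $\sum_{i+j=s}2^{-\max(i,j)}\le4\cdot2^{-s/2}$, inequality (9) also gives

$$\mathbb E(\kappa^r)^2\le9L^2+S\sum_{2^s\le R^{2/3}}2^{3s/4}\le S\sqrt R.\tag{11}$$

**Step 3: composing the layers.** Let $h_l^*(x)$ and $A_l^*$ be the states and residual maps of $f^*$. Put

$$Z_l^r(x)=\sum_{s\le l}(A_s^r-A_s^*)\big(h_{s-1}^*(x)\big).$$

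For fixed $x$ and $l$, this is the variable $Z$ of Step 1 with

$$\chi_u(w)=\mathbf 1\{l(u)\le l\}\;g_u\big(h^*_{l(u)-1}(x),w\big).$$

The tasks are independent, so integrating (8) over $x$ gives $\mathbb E\|\bar Z_l\|\le S/\sqrt R$. The same bound holds for $R^{-1}\sum_{r\ge2}Z_l^r$. We also have $\|Z_l^r\|\le\kappa^r+L$.

Let $\delta_l=\|\hat h_l-h_l^*\|$, where $\hat h_l$ is the state of the merged network. Subtracting the two forward recursions gives

$$\delta_l\le\|\bar Z_l\|+\sum_{s\le l}\bar\kappa_s\,\delta_{s-1}.$$

By the discrete Grönwall inequality,

$$\delta_M\le\|\bar Z_M\|+e^{\bar\kappa}\,U,\qquad U=\sum_l\bar\kappa_l\|\bar Z_{l-1}\|.$$

By symmetry, $\mathbb EU=\mathbb E\sum_l\kappa_l^1\|\bar Z_{l-1}\|$. Separate task $1$ from the other tasks, which are independent of it. Then (10) and (11) give

$$\mathbb EU\le\frac S{\sqrt R}\,\mathbb E\kappa^1+\frac1R\,\mathbb E\big[\kappa^1(\kappa^1+L)\big]\le\frac S{\sqrt R}.$$

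By Markov's inequality, $\|\bar Z_M\|+e^{3L+1}U\le S/\sqrt R$ with probability at least $0.95$. Together with (10), this proves Theorem 1. ∎

## Appendix C: Proof for the Convergence Rate of FedPart

**The gradient estimate.** Fix the sample and the current weights. By Lemma 1(a) and (5), the sum in (4) has $L^2$ norm at most $c2^{-i}$. Its expectations telescope over $i$. Their sum is the sample gradient $G_u$ of the full network, because the empirical frequencies tend to $1/P$. So $\hat G_u$ is unbiased, and

$$\mathbb E|\hat G_u|^2\le c\sum_i4^{-i}/\pi_i\le c.$$

The rest of the proof uses only these two properties, which exact sample gradients share.

**Averaged norms.** For a perturbation $v$ of the full network, let $\|v\|_1=P^{-1}\sum_u|v_u|$ and $\|v\|_2^2=P^{-1}\sum_u|v_u|^2$. Differentiate (1) and (2) in direction $v$ and apply Grönwall's inequality. The first derivatives of $h_l$ and $p_l$ are at most $c\|v\|_1$. Since $\|v\|_1\le\|v\|_2$, their second derivatives are at most $c\|v\|_2^2$. Consequently,

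$$|DG_u[v]|\le c(|v_u|+\|v\|_1),\qquad|D^2G_u[v,v]|\le c(|v_u|^2+\|v\|_2^2).\tag{12}$$

The same bounds hold for each client's mean gradient and for $\bar G=P\nabla F$.

**Error in the weights.** Let $\eta=\tau/C$. Let $\hat w^t$ be the weights after $t$ cycles, and set $w^t=w(t\eta)$ and $v^t=\hat w^t-w^t$.

Within a cycle, each unit of each local model stays within $c\eta$ of its value in $\hat w^t$, in $L^2$. The flow also moves each unit by at most $c\eta$. By (12),

$$v^{t+1}=v^t-\eta\big[\bar G(\hat w^t)-\bar G(w^t)\big]-\xi^t+b^t,\qquad\|b_u^t\|_{L^2}\le c\eta^2.$$

Here $\xi^t$ is a sum over the local steps of the cycle. Each term is $\eta/(NK)$ times a gradient estimate minus its conditional mean, and is supported on one group. Listing the clients one after another within each round makes these terms martingale differences.

Any partial sum of the $\xi_u^t$ therefore has $L^2$ norm at most $c\eta\sqrt C$. Grönwall's inequality gives

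$$\max_{u,\ t\le C}\mathbb E|v_u^t|^2\le S/C.\tag{13}$$

**Error in the predictor.** Define the linearized error by $\zeta^0=0$ and

$$\zeta^{t+1}=\big(I-\eta D\bar G(w^t)\big)\zeta^t-\xi^t.$$

By (12) and Taylor's formula,

$$\mathbb E\|v^{t+1}-\zeta^{t+1}\|_1\le(1+c\eta)\,\mathbb E\|v^t-\zeta^t\|_1+c\eta\,\mathbb E\|v^t\|_2^2+c\eta^2.$$

With (13), this gives $\mathbb E\|v^C-\zeta^C\|_1\le S/C$. Expanding the output to second order yields

$$\mathbb E\big\|f_{\hat w}-f^*-Df_{w(\tau)}[\zeta^C]\big\|\le S/C.$$

The linear term is a sum over all $QNT$ local steps. Each summand applies a deterministic linear map to the noise of one step. This map has norm at most $S$ from $\|\cdot\|_1$ to $L^2(x)$.

The noise of one step is supported on a fraction $1/Q$ of the units. Its $\|\cdot\|_1$ norm is therefore at most $c\eta/(QNK)=c\tau/(QNT)$ in $L^2$. The summands are orthogonal, so the linear term has $L^2$ norm at most $S/\sqrt{QNT}$. This proves Theorem 2. ∎

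## Appendix D: Proof of Optimality

### D.1 Upper Bounds

The unrestricted bound is Theorem 1.

For the full network, draw each sample from a random client, which amounts to $N=1$ with distribution $\mathbf D$. Apply Theorem 2 with

$$Q=P,\qquad C=\lceil S/\varepsilon\rceil,\qquad K=\lceil S/(\varepsilon^2PC)\rceil,$$

and use Markov's inequality. The cost is $O(P/\varepsilon+\varepsilon^{-2})$. Likewise, $Q=K=1$ with exact gradients gives a full-pass method of cost $O(P/\varepsilon^2)$.

It remains to replace $P$ by $O(P_\varepsilon)$ in the first and third rows. Draw $n$ units uniformly, give them multipliers $1/n$, and let $\hat a$ be their empirical frequencies. Let $\Theta(a)$ be the output at $x$ after population gradient descent for total time $\tau$ with multipliers $a$.

By Lemma 1 and the Efron–Stein inequality, $\Theta(\hat a)$ has variance at most $S/n$. Replacing the draws by their mean one at a time changes the expectation by at most $S/n^2$ each. Hence

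$$\mathbb E|\Theta(\hat a)-\Theta(\mathbb E\hat a)|^2\le S/n.$$

Let the step size tend to zero and integrate over $x$. For $n=\lceil S/\varepsilon^2\rceil$, the flow of the subnetwork ends within $\varepsilon/2$ of $f^*$ with probability at least $0.95$. When $n<P$, run the methods above on this subnetwork, with accuracy $\varepsilon/2$ and failure probability $0.05$.

### D.2 Lower Bounds

**The instances.** Divide the units into $P'\le P$ types, so that type $t$ has a fraction $\rho_t\ge1/(2P')$ of them. The state is $(x_1,x_2,x_3,y_0,y_1,y_2,y_3)\in\mathbb R^7$, and the loss is $-y_0$.

An input has all $y$-coordinates equal to zero and independent $x$-coordinates. The first two are uniform on $\{1,\dots,H\}$, and $x_3$ is uniform on $\{0,\dots,2^{P'}-1\}$. Let $r_t(x_3)\in\{\pm1\}$ encode the $t$-th binary digit, so that the $r_t$ are orthonormal.

Let $s_0,\dots,s_{P'}$ be hidden tables of $H$ signs, with averages $b_0,\dots,b_{P'}$. Extend all $s_t$ and $r_t$ to $\mathbb R$ using translates of one smooth bump with disjoint supports. Fix a smooth, compactly supported $\phi$ with $\phi(w)=w$ on $[-1,1]$.

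A unit of type $t$ has weights $(v,w)$, initially zero. It leaves $x$ unchanged, and its four $y$-components are

$$c_0\begin{pmatrix}s_0(x_1)\phi(v)+\frac12\phi(v)^2+\tau^{-1}s_t(x_1)\phi(w)\\ \phi(v)\\ \big(\phi(w)-c_0s_t(x_1)\big)\big(\phi(w)-c_0s_t(x_2)\big)\\ r_t(x_3)\end{pmatrix}.$$

For a small absolute constant $c_0$, Assumptions 1 and 2 hold with $L=1$. The units read only $x$, so their layers do not matter. One evaluation reveals at most one entry of $s_0$ and two entries of $s_t$.

While the weights lie in $[-1,1]$, the flow is $\dot v=c_0(b_0+v)$ and $\dot w=c_0b_t/\tau$. Thus

$$v(\tau)=b_0(e^{c_0\tau}-1),\qquad w(\tau)=c_0b_t.$$

Choose independent uniform signs $\theta_0,\dots,\theta_{P'}$. Fill $s_0$ with independent entries of mean $\theta_0\beta_0$, and each other $s_t$ with independent entries of mean $\theta_t\beta$, where

$$\beta_0=\frac{2\varepsilon}{c_0(e^{c_0\tau}-1)},\qquad\beta^2=\frac{100\,\varepsilon}{c_0^3}.$$

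For small $\varepsilon$, both $\beta_0$ and $\beta$ are at most $1/2$. Take $H$ so large that, with probability $0.99$, every table average is within ten percent of its mean. On this event the flow stays in $[-1,1]$.

With probability at least $0.89$, this event holds and the returned network is within $\varepsilon$ of $f^*$. Call this the *good event*. Let $t_q$ be the type of the $q$-th returned unit, and let $\alpha_t$ be the total multiplier of type $t$. On the good event, comparing $y_1$, the mean of $y_2$, and $y_3$ with the target gives

$$c_0\Big|\sum_qa_q\phi(v_q)-v(\tau)\Big|\le\varepsilon,\tag{14}$$

$$c_0\sum_qa_q\big(\phi(w_q)-c_0b_{t_q}\big)^2\le\varepsilon,\tag{15}$$

$$c_0^2\sum_t(\alpha_t-\rho_t)^2\le\varepsilon^2.\tag{16}$$

**A testing bound.** Suppose a procedure adaptively reads $\nu$ entries of a table with mean $\theta b$, where $b\le1/2$ and $\theta$ is a uniform sign. Suppose it guesses $\theta$ with error probability $\delta$. Each new entry contributes at most $4b^2$ to the relative entropy between the two hypotheses. The chain rule and Pinsker's inequality, applied in both directions, give

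$$1-2\delta\le b\sqrt{2\,\mathbb E\nu}.\tag{17}$$

**All methods.** On the good event, $c_0|v(\tau)|\ge1.8\varepsilon$. By (14), the sign of $\sum_qa_q\phi(v_q)$ is then $\theta_0$. By (17), the expected number of entries read from $s_0$ is

$$\Omega(\beta_0^{-2})=\Omega(e^{2c_0\tau}\varepsilon^{-2}).$$

This proves the unrestricted lower bound and the final claim of the theorem.

**Nonnegative multipliers.** Take $P'=\min\{P,\lfloor c_0^2/(320\varepsilon^2)\rfloor\}$, which is $\Theta(P_\varepsilon)$. Call type $t$ *heavy* if $\alpha_t\ge\rho_t/2$. By (16), on the good event at most $16P'^2\varepsilon^2/c_0^2\le P'/20$ types are not heavy.

Guess $\theta_t$ by the sign of $\sum_{q:t_q=t}a_q\phi(w_q)$. Since the multipliers are nonnegative, Jensen's inequality shows that a heavy type with a wrong guess contributes at least

$$c_0\,\alpha_t\,(0.9\,c_0\beta)^2\ge\frac{c_0^3\beta^2}{5P'}=\frac{20\,\varepsilon}{P'}$$

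to (15). All other contributions are nonnegative. So on the good event, at most $P'/20$ heavy types are guessed wrongly.

The expected fraction of wrong guesses is therefore at most $0.1+0.11=0.21$. Let $\nu_t$ count the entries read from $s_t$. Averaging (17) over $t$ and using concavity gives

$$0.58\le\beta\sqrt{\frac2{P'}\sum_t\mathbb E\nu_t}.$$

Since $\sum_t\nu_t$ is at most twice the number of evaluations, the expected cost is $\Omega(P'/\beta^2)=\Omega(P_\varepsilon/\varepsilon)$.

**Weights for the full network.** Take $P'=P$. Every type is then heavy, because $\alpha_t=\rho_t=1/P$. The same argument gives $\Omega(P/\varepsilon)$.

**Full-pass methods.** Take $P'=\Theta(P_\varepsilon)$ as above. Inequality (16) holds for multipliers of either sign, so an accurate network contains at least $P'/2$ types. If the chosen list is shorter than this, the method fails, and we may assume that it stops at once.

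Otherwise, each input costs at least $P'/2$ evaluations and reveals at most one entry of $s_0$. Since $\Omega(\varepsilon^{-2})$ such entries are needed in expectation, the cost is $\Omega(P_\varepsilon/\varepsilon^2)$. This proves Theorem 3. ∎

## Appendix E: Justification of Assumptions 1 and 2

Assumption 2 holds for softmax cross-entropy composed with a fixed linear head.

For Assumption 1, consider a smooth block, such as a GELU neuron or a softmax attention head. Apply it after a normalization with a positive stabilizing constant. Pass its weights through a smooth, compactly supported map that equals the identity on a large ball. The block is then evaluated only on a compact set, so all the required derivatives are bounded. This truncation does not affect the centralized flow while its weights stay in the ball. The resulting $L$ can depend on the radius and on the dimensions of the block.

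The model (1) covers deep networks with one block per layer and residual scale $1/M$, as well as networks that are both deep and wide. Reserving separate state coordinates for the input and the output gives two-layer mean-field networks.

If a block ends with a linear map, the signed multiplier in (3) can be absorbed into that map. For such blocks, $\hat f$ is an ordinary residual network built from the same kind of blocks.
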